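# Exact Synthesis for Parametric Timed Games with Few Zones per Valuation

Claude

*Autonomous unpublished manuscript*

**Abstract.** State-space abstractions make the zone graph of a Parametric Timed Game smaller, but they do not ensure that parameter synthesis terminates. We study another measure, the *width*: the number of ordinary zones that the winning region needs once the parameters are fixed. For reachability and safety games with rational parameters, we prove that the winning region is a finite union of parametric zones if and only if the width is bounded over all valuations. Given such a bound, the region is computable even when fixed-point iteration diverges. No algorithm achieves this without being given a bound. We obtain exact synthesis for two classes of cyclic games with any number of clocks and parameters. In the first, every cycle visits a location with at most one active clock, which the environment's transitions from there reset. The second consists of safety games, called dispatch games, in which the controller only times its actions under closed convex guards. For dispatch games convexity is the exact limit: allowing any one non-convex finite union of closed zones as a guard makes the existence of a winning valuation undecidable.

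## 1 Introduction

Parameter synthesis asks for all timing constants under which a real-time system can be controlled. Parametric Timed Games (PTG) [15] express this problem by combining Parametric Timed Automata (PTA) [1] with timed games [6,16]. The problem is undecidable, so tools use a semi-algorithm that explores a graph of parametric zones and propagates winning states backwards [9,15].

Dahlsen-Jensen, Petrucci and van de Pol [10] reduce this graph by inclusion, merging and hull abstractions, while keeping the backward computation exact. They leave open how the choice of abstraction should depend on the game. Behind this lies a more basic question. When can the winning region be written with finitely many parametric zones at all, and can it then be computed?

We answer this question by counting zones for each parameter valuation separately. Reachability and safety objectives are both covered, and parameters are rational throughout.

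**Contributions.**

1. A *terminating abstraction* for every PTG and every $k$. It bounds the winning region from one side and is exact at each valuation where $k$ zones per location suffice (Thm. 1).
2. A *characterization*: the winning region is a finite union of parametric zones iff it is semialgebraic, iff one $k$ suffices for all valuations. The region is computable from such a $k$ (Thm. 2), but not from the promise that one exists (Thm. 3).
3. *Exact synthesis for two syntactic classes*, with no bound on clocks or parameters. The first consists of games whose cycles all visit a *rest location* (Thm. 4). The second consists of *dispatch games* with closed convex guards and a safety objective, for which non-emptiness is NP-complete (Thm. 5).
4. A *dichotomy* for dispatch games whose guards may also use a given set of finite unions of closed zones. Synthesis is computable if all of these are convex, and non-emptiness is undecidable otherwise (Thm. 6).

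**Related work.** The survey [2] collects decidable cases for PTA, such as one clock, bounded integer parameters, and emptiness for lower/upper-bound automata. Restrictions of the last two kinds were carried over to games in [15]. Our classes allow rational parameters in equalities and in both lower and upper bounds. To our knowledge, exact synthesis was not known for either class.

Monniaux [18] uses quantifier elimination to compute least template invariants as functions of parameters. Theorem 1 applies his idea to games and unions of zones. Our additions are the converse, the necessity of the bound, and the classes on which nothing is lost. The local cones in the converse come from the theory of Nef polyhedra [20].

Dispatch games add loops, branching and parameters to simple temporal networks with uncertainty [19], which were encoded as timed games in [7]. Our certificate conditions (C2)–(C4) are adapted from the propagation rules of Cairo and Rizzi [5]. For a single finite network, Cui et al. [8] already describe the controllable bounds by disjunctive linear constraints. Zorzenon and Raisch [22] treat cyclic timing constraints without uncertainty or parameters. Hilbert's tenth problem was linked to parametric loops in [4].

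**Outline.** Section 2 fixes the model. Section 3 defines the abstraction and characterizes when it is exact. Section 4 treats the two classes and proves the dichotomy. Section 5 lists open directions.

## 2 Preliminaries

Let $X$ be a finite set of clocks and $P$ a finite set of parameters. A *valuation* is a vector $\pi\in\mathbb Q_{\ge0}^P$. A *linear term* is an affine function of the parameters with rational coefficients.

Let $x_0$ denote the constant $0$. A *zone* is a subset of $\mathbb R_{\ge0}^X$ defined by a conjunction of constraints $x-y<b$ and $x-y\le b$, where $x,y\in X\cup\{x_0\}$ and $b\in\mathbb R$. In a *parametric zone* the bounds are linear terms. Taking $x=y$ constrains the parameters alone.

**Definition 1 (PTG).** A PTG has finitely many locations, an initial location $\ell_0$, a set of goal locations, and a parametric zone $\mathit{Inv}(\ell)$ for each location. It has finitely many transitions $(\ell,g,Y,\ell')$, each controllable or uncontrollable. The guard $g$ is a parametric zone and $Y\subseteq X$ is the set of clocks to reset.

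### 2.1 Semantics of Parametric Timed Games

Fix $\pi$. A state is a pair $s=(\ell,v)$ with $v\in\mathit{Inv}(\ell)$. Delays and discrete successors are defined as usual and respect the invariants. In each step the controller proposes a delay and a controllable transition. The environment may instead take an uncontrollable transition after at most that delay. If the controller proposes nothing, the environment may end the play.

For a set of states $S$, let $\Phi_\pi(S)$ consist of the goal states and the states $s$ for which some permitted delay $\delta$ satisfies:

- some controllable successor of $s+\delta$ lies in $S$;
- for all $\delta'\in[0,\delta]$, every uncontrollable successor of $s+\delta'$ lies in $S$.

Under the *reachability* objective the controller must reach a goal. Its winning region $W_\pi$ is the least fixed point of $\Phi_\pi$, as in [10].

Under the *safety* objective it must reach a goal or keep the play going for infinitely many transitions, so unsafe locations are modelled as dead ends. Then $W_\pi$ is the greatest fixed point. Time divergence is not part of this objective and has to be enforced by the model.

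In both cases the region construction shows that each $W_\pi(\ell)$ is a finite union of zones [6,16]. We write $W=\{(\ell,v,\pi)\mid(\ell,v)\in W_\pi\}$. A valuation *wins* if $(\ell_0,\vec0)\in W_\pi$. *Non-emptiness* asks whether some valuation wins.

### 2.2 Definable sets

A set is *polyhedral* if it is a Boolean combination of finitely many rational half-spaces. We use two standard facts [12,13].

**(F1)** Every set definable in first-order linear real arithmetic with rational coefficients is effectively polyhedral. If it is non-empty, it has a rational point. If $\exists b\,\varphi(\pi,b)$ holds on a polyhedral set, one can compute a witness $b(\pi)$ that is rational affine on each of finitely many convex polyhedral pieces.

**(F2)** Semialgebraic sets are closed under first-order definitions. The finite fibres of a semialgebraic family have bounded cardinality.

We call $W$ polyhedral or semialgebraic if it agrees with such a set at all rational valuations. *Exact synthesis* means computing a polyhedral set whose rational points are the winning valuations.

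## 3 Abstraction by Width

### 3.1 Finite zone graphs

The canonical zone graph of [10] contains the parametric zones generated from the initial states by exact successor computations. Making this graph finite does not make a game solvable.

**Proposition 1.** *Non-emptiness is undecidable for reachability PTG with a finite canonical zone graph.*

*Proof.* The problem is undecidable for PTA [1,2]. We may assume that there are no invariants, by checking them in guards on entry and exit.

Add a clock $z$. Replace each transition $e=(\ell,g,Y,\ell')$ by controllable transitions $(\ell,\top,\{z\},\ell_e)$ and $(\ell_e,z=0,Y,\ell')$. For each inequality $\varphi$ of $g$, add an uncontrollable transition from $\ell_e$ to a dead end, with guard $z=0\wedge\neg\varphi$. The environment can punish exactly the violations of $g$, so the winning valuations are those for which the PTA reaches its goal.

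Outside the dead end, all generated zones have $0$ as their only bound. There are finitely many such zones, and each has finitely many successors in the dead end. ∎

### 3.2 General framework

A *feedback set* is a set of locations that meets every cycle.

**Definition 2 (width).** The *width* of $\pi$ on a set $F$ of locations is the least $k$ such that each $W_\pi(\ell)$, $\ell\in F$, is a union of at most $k$ zones. A game has *bounded width* if one $k$ bounds the width of all valuations on all locations.

Fix a feedback set $F$. A *$k$-candidate* $Z$ assigns a union of $k$ possibly empty zones to each $\ell\in F$. For a valuation $\pi$, it extends to a set of states $Z^\pi$:

$$
Z^\pi(\ell)=
\begin{cases}
Z(\ell)\cap\mathit{Inv}(\ell)&\text{if }\ell\in F,\\
\Phi_\pi(Z^\pi)(\ell)&\text{if }\ell\notin F.
\end{cases}
$$

The recursion is well founded, because $\Phi_\pi(S)(\ell)$ depends only on the values of $S$ at successors of $\ell$.

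**Definition 3 (width-$k$ abstraction).** With $Z$ ranging over $k$-candidates, let

$$
A^k_\pi=\bigcap\{Z^\pi\mid\Phi_\pi(Z^\pi)\subseteq Z^\pi\}\quad\text{for reachability,}
$$

$$
A^k_\pi=\bigcup\{Z^\pi\mid Z^\pi\subseteq\Phi_\pi(Z^\pi)\}\quad\text{for safety.}
$$

Unlike a hull of parametric zones, this abstraction never combines states that belong to different valuations.

**Theorem 1 (correctness of the abstraction).** *Given a PTG, a feedback set $F$ and $k\ge1$, the family $A^k$ is polyhedral and computable. For every valuation, $W_\pi\subseteq A^k_\pi$ for reachability and $A^k_\pi\subseteq W_\pi$ for safety. Equality holds if $\pi$ has width at most $k$ on $F$.*

*Proof.* **Computability.** A candidate is given by a vector $b$ of real bounds and one of finitely many *shapes*. The shape says whether each bound is strict, non-strict or absent. For a fixed shape, $v\in Z(\ell)$ is a linear formula in $(v,b)$.

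The definition of $\Phi_\pi$ uses only linear constraints, resets and quantifiers over delays. Hence $v\in Z^\pi(\ell)$ is definable in linear arithmetic in $(v,b,\pi)$. The inclusions in Def. 3 quantify over $v$, and the intersection or union quantifies over $b$ and the shapes. Now apply (F1).

**Soundness.** By the Knaster–Tarski theorem, the least fixed point is contained in every $S$ with $\Phi_\pi(S)\subseteq S$. Dually, the greatest fixed point contains every $S$ with $S\subseteq\Phi_\pi(S)$.

**Exactness.** If the width is at most $k$, the restriction $Z$ of $W_\pi$ to $F$ is a $k$-candidate. Since $W_\pi=\Phi_\pi(W_\pi)$, induction along the recursion gives $Z^\pi=W_\pi$. So $W_\pi$ occurs in the intersection or union. ∎

### 3.3 Representable winning regions

For the converse we must recover a small zone description from a description that may use arbitrary polynomials. We do this by defining the necessary constants from the set itself.

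For $S\subseteq\mathbb R^n$ and $t\in\mathbb R^n$, let

$$
C_t=\{w\mid t+\varepsilon w\in S\text{ for all sufficiently small }\varepsilon>0\},
$$

$$
V_t=\{v\mid C_t+\lambda v=C_t\text{ for all }\lambda\in\mathbb R\}.
$$

The set $C_t$ is invariant under positive scaling, and $V_t$ is a linear subspace. We give every vector an extra coordinate with index $0$ and value $0$.

**Definition 4 (critical constant).** A number is *critical* for $S$ if it equals $t_i-t_j$ for some point $t$ and indices $i\ne j$ such that $v_i=v_j$ for all $v\in V_t$.

**Lemma 1.** *A finite union of zones $S\subseteq\mathbb R^n$ has finitely many critical constants. If it has $m$, then it is a union of at most $(2m+1)^{(n+1)^2}$ zones.*

*Proof.* Choose a finite arrangement $\mathcal B$ of hyperplanes $x_i-x_j=b$ such that $S$ is a union of its cells. Here cells are the sign classes, of all dimensions. Let $\mathcal B_t$ consist of the hyperplanes of $\mathcal B$ through $t$, translated to the origin. Then $C_t$ is a union of cells of $\mathcal B_t$, and $S$ agrees with $t+C_t$ near $t$.

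*Finiteness.* The intersection of all members of $\mathcal B_t$ lies in $V_t$. So if $v_i=v_j$ on $V_t$, then $x_i-x_j$ is constant on the intersection of the hyperplanes of $\mathcal B$ through $t$. There are finitely many such intersections.

*The space $V_t$ is an intersection of members of $\mathcal B_t$.* Let $U\supseteq V_t$ be the intersection of the members that contain $V_t$, with $U=\mathbb R^n$ if there are none. Choose $v\in V_t$ outside all other members. This is possible because a real vector space is not a finite union of proper subspaces.

Near $v$, membership in $C_t$ is unchanged by small translations from $U$. Since $C_t-v=C_t$, the same holds near the origin, and by scaling it holds everywhere for all translations from $U$. Hence $U=V_t$.

*The critical constants suffice.* Consider the arrangement of all hyperplanes $x_i-x_j=c$ with $c$ critical. Take a segment inside one of its cells and a point $t$ on the segment. By the previous step, $V_t$ is defined by equations $v_i=v_j$. For each of them $t_i-t_j$ is critical, so $x_i-x_j$ is constant on the cell.

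The direction of the segment therefore lies in $V_t$. Membership in $S$ is thus locally constant along the segment, and so constant. Cells are convex, so $S$ is a union of cells. Each of these is a zone, and each pair $(i,j)$ has at most $2m+1$ possible positions relative to the constants. ∎

**Theorem 2 (width theorem).** *For a PTG with a reachability or safety objective, the following are equivalent.*

1. *The game has bounded width.*
2. *The width on some feedback set is bounded over all valuations.*
3. *$W$ is a finite union of parametric zones at each location.*
4. *$W$ is semialgebraic.*

*Given a feedback set and a bound as in (2), a representation as in (3) is computable, and so is the set of winning valuations.*

*Proof.* The implications (1)⇒(2) and (3)⇒(4) are immediate. Theorem 1 gives (2)⇒(4).

(4)⇒(1). Fix a location $\ell$ and a semialgebraic family $S_\pi$ that equals $W_\pi(\ell)$ at rational $\pi$. Definition 4 is first-order, so the pairs $(\pi,c)$ with $c$ critical for $S_\pi$ form a semialgebraic set. At rational $\pi$, the set $S_\pi$ is a finite union of zones, so the fibre is finite by Lemma 1. By (F2) these fibres have at most $m$ elements, for one $m$. Lemma 1 now bounds the width.

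(1)⇒(3). By Thm. 1, $W$ agrees with a polyhedral family $A$. For each $k'$, consider the real $\pi\ge0$ at which $A_\pi$ is a union of $k'$ zones per location. They form a polyhedral set. For large $k'$ this set contains every rational valuation, so by (F1) it contains every real $\pi\ge0$.

By (F1) again, we can split the parameter space into finitely many convex pieces, each with a fixed shape and affine bounds $b(\pi)$. Conjoining each resulting zone with its piece gives (3).

For the last claim, compute $A$ by Thm. 1 and test $k'=1,2,\dots$ as above. Each test is decidable, and one succeeds because (2) implies (1). Substituting the initial state gives the winning valuations. ∎

*Remark 1.* Polynomial constraints therefore represent no winning region that parametric zones cannot. The theorem concerns the whole region. The set of winning valuations alone may be polyhedral even when the width is unbounded.

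### 3.4 Role of the bound

**Theorem 3.** *No algorithm performs exact synthesis for all reachability PTG of bounded width when no bound is supplied. This holds already with one parameter, four clocks and no uncontrollable transitions.*

*Proof.* Let $M$ be a deterministic two-counter machine started with zero counters. Add a third counter that is incremented at every step. We use a parameter $p$ and clocks $t,x_1,x_2,x_3$. Each control state has a *main* location with invariant $t=0\wedge\bigwedge_i x_i\le1$.

For an instruction from $q$ to $q'$ that adds $\delta\in\{-1,0,1\}^3$, add an acyclic gadget in the reverse direction, from $q'$ to $q$. It resets each $x_i$ once, in any order, when $x_i=1+\delta_ip$. It ends by resetting $t$ at $t=1$, where it also checks any zero test of the instruction. The gadget takes $v'$ to $v'-p\delta$, provided that this lies in $[0,1]^3$.

The goal is entered from the initial control state when $x_1=x_2=x_3=0$. Let $p>0$ and consider the longest prefix of the run of $M$ with all counters at most $1/p$. The main states that win through the transitions defined so far are exactly the configurations of this prefix, scaled by $p$. For $p=0$ they all have $x_1=x_2=x_3=0$.

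Finally, add an initial location $r$ with invariant $t=0$. Every non-goal location has an unguarded transition to $r$ that resets all clocks. From $r$, an acyclic gadget resets all clocks and then resets each $x_i$ at an arbitrary moment of one time unit. It may then enter any main state in which some $x_i>1-p$.

The main locations and $r$ form a feedback set. For each $p$, either every state wins, or $r$ loses and the winning main states are the points described above.

- Suppose $M$ runs forever. For $p>0$, the last configuration of the prefix has some $x_i>1-p$, so every state wins. The width on the feedback set is at most $1$, also at $p=0$.
- Suppose $M$ halts after $N$ steps. The width on the feedback set is at most $N+1$, and every $p\le1/(N+1)$ loses.

By Thm. 2 the game has bounded width in both cases. From a polyhedral description we could decide whether all $p>0$ win, and hence whether $M$ halts. ∎

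## 4 Instantiating the Framework

Theorem 3 shows that a bound has to come from the structure of the game. Finding one is a question about ordinary timed games, since the valuation can be fixed. We give two instances.

### 4.1 Rest locations

A clock is *inactive* at $\ell$ if, on every path from $\ell$, it is reset before any guard or invariant reads it [11]. The invariant of $\ell$ itself counts as a read. States at $\ell$ that agree on the active clocks have the same winner.

**Definition 5 (rest location).** A location is a *rest location* if at most one clock is active there and every uncontrollable transition leaving it resets that clock.

Between rest locations, a game may use any number of clocks, arbitrary guards, and discrete choices by both players. The active clock can carry a real quantity, such as a backlog, from one round to the next.

**Theorem 4.** *If every cycle of a PTG visits a rest location, then its winning region and its winning valuations are computable, for reachability and for safety.*

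*Proof.* Fix $\pi$ and a non-goal rest location $\ell$ with $m$ uncontrollable transitions. The invariant and the guards are intervals in the active clock.

Whether an uncontrollable transition leads to a losing state does not depend on the clock value, because the clock is reset. So the values at which the environment can move to a losing state form at most $m$ intervals. These values are losing.

The rest of the invariant consists of at most $m+1$ intervals. Within each, the controller can safely wait, so the winning values form an initial segment. Hence $W_\pi(\ell)$ is a union of at most $m+1$ zones. A goal location needs one zone. Apply Thm. 2 with the rest locations as feedback set. ∎

*Example 1 (clearing a backlog).* Consider the controllable transitions

$$
\ell_0\xrightarrow{x=1}\ell_1\xrightarrow{y:=0}\ell_2\xrightarrow{x=p,\ x:=0}\ell_3\xrightarrow{y\ge r}\ell_1,
\qquad
\ell_1\xrightarrow{x=0}\mathit{goal}.
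$$

Location $\ell_1$ is a rest location. A round started with $x=v\le p$ can end with $x=\max(0,v+r-p)$, and with nothing smaller. The winning valuations are $p\ge1\wedge r<p$, and they need $\lceil1/(p-r)\rceil$ rounds.

After $n$ updates, the algorithm of [10] has marked only states that win within $n$ transitions. It therefore cannot return this set, whichever abstraction it uses.

### 4.2 Dispatch games

The second class lets any number of clocks carry information around cycles. In exchange, the controller decides only when its actions happen.

**Definition 6 (dispatch game).** A *dispatch game* is a finite directed graph of *phases*, all reachable from an initial phase. A phase $q$ has:

- A finite set $E_q$ of *events*, split into *actions* and *completions*. A completion $c$ has a triggering action $\tau(c)\in E_q$ and linear terms $l_c,u_c$.
- A set $I_q\subseteq E_q$ of *inherited* events. The other events are *new*. A completion is inherited iff its trigger is.
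- A set $K_q\subseteq E_q$ of *awaited* events, containing an inherited action $\mathit{in}_q$ and a new action $\mathit{out}_q$.
- A *guard*, which is a conjunction of constraints $y-x\le\theta$ on the times of events $x,y\in K_q$, with $\theta$ a linear term.

The initial phase inherits only $\mathit{in}$. An edge from $q$ to $q'$ carries an injection $\rho:I_{q'}\to E_q$ that preserves kinds, triggers and bounds. It satisfies $\rho(\mathit{in}_{q'})=\mathit{out}_q$, and its image contains $E_q\setminus K_q$. Along a path, $x$ and $\rho(x)$ denote the same event. We require:

- **(D1)** A phase with several outgoing edges awaits all its actions.
- **(D2)** On every maximal path from the initial phase, every event is awaited at some point.

Valuations range over a given *domain*. This is a conjunction of strict or non-strict linear inequalities that implies $0<l_c\le u_c$ for all $c$.

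A play starts with $\mathit{in}$ at time $0$. The controller may fire any action of the current phase that has not yet occurred. It may fire $\mathit{out}_q$ only if all other awaited events have occurred and the guard holds.

The environment must fire each completion $c$ between $l_c$ and $u_c$ time units after its trigger, and it has priority at ties. In between, we say that the job of $c$ is *running*. Immediately after $\mathit{out}_q$, the environment chooses an outgoing edge, if there is one. The controller observes all of this as it happens. It wins if it fires $\mathit{out}$ in every phase that is entered.

Jobs may run concurrently and across branchings. A dispatch game is a succinct safety PTG: clocks measure the ages of events, and locations record the phase, the events that have occurred, and their clocks. A compulsory move of the environment is modelled by a controllable copy at the last permitted instant. This PTG can be exponentially larger than the dispatch game.

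*Example 2 (a cell with unboundedly many plates).* Plates arrive every $p$ time units, and a robot must pick up each plate by the time the next arrives. Handling a plate takes between $1$ and $r$ time units.

In the looping phase, $\mathit{in}$ and $\mathit{out}$ are consecutive arrivals. The phase has a new pick-up $a$ with completion $c$, inherits the previous pair $a',c'$, and awaits everything except $c$. Its guard is $\mathit{out}-\mathit{in}=p\wedge c'\le a$. The initial phase is the same without $a',c'$.

The first $n$ plates can be handled iff $(n-1)r\le np$. The whole game is won iff $r\le p$, so no finite number of plates gives the right constraint.

### 4.3 Exactness of the hull

We show that the difference-bound hull of the plays of a winning strategy contains enough information to win. Fix a valuation in the domain, and put $u_y=0$ for every action $y$.

**Definition 7 (certificate).** A *certificate* assigns to each phase a matrix $d=d_q:E_q\times E_q\to\mathbb R\cup\{\infty\}$ with the following properties. The entry $d(x,y)$ is read as an upper bound on $y-x$.

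- **(C1)** $d(x,y)\le\theta$ for each constraint $y-x\le\theta$ of the guard. Also $d(y,\mathit{in})\le0$ for new $y$, and $d(\mathit{out},x)\le0$ for awaited $x$.
- **(C2)** $d(x,x)\ge0$ and $d(x,z)\le d(x,y)+d(y,z)$.
- **(C3)** $d(x,\tau(c))\le\max(d(x,c)-u_c,\,-l_c)$ for each completion $c$.
- **(C4)** $d(\tau(c),y)\le l_c+d(c,y)$ for each completion $c$ and each $y\ne c$ with $d(c,y)<u_y$.
- **(C5)** $d_q(\rho x,\rho y)\le d_{q'}(x,y)$ for each edge $(q,\rho,q')$ and all $x,y\in I_{q'}$.

**Lemma 2 (hull correspondence).** *The controller wins a dispatch game at a valuation in its domain iff there is a certificate at that valuation.*

*Proof.* **Completeness.** Fix a winning strategy. A *scenario* $\omega$ is a maximal path from the initial phase together with a duration for each completion created along it. The environment follows $\omega$, firing due completions before simultaneous actions and in a fixed order. By (D2), every event $x$ on the path then occurs, at a time $\omega(x)$.

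The strategy sees only the past, which gives the following property.

> $(*)$ Suppose two scenarios differ only in the duration of $c$, and the shorter duration is $\delta$. Then $\tau(c)$ has the same time $s$ in both. Every event that occurs strictly before $s+\delta$ in one of them has the same time in the other.

Let $d_q(x,y)$ be the supremum of $\omega(y)-\omega(x)$ over all scenarios and all their visits to $q$. Conditions (C1) and (C2) are immediate. For the others, fix a scenario $\omega$ and a visit. In (C3) and (C4), write $s=\omega(\tau(c))$.

*(C3).* If $\omega(x)\ge s+l_c$, then $s-\omega(x)\le-l_c$. Otherwise, raise the duration of $c$ to $u_c$. By $(*)$ neither $x$ nor $\tau(c)$ moves, so $s+u_c-\omega(x)\le d(x,c)$.

*(C4).* Put $m=s+l_c$. We must show that $\omega(y)\le m+d(c,y)$. Let $\omega_1$ be $\omega$ with the duration of $c$ lowered to $l_c$.

If $\omega_1(y)<m$, then $(*)$ gives $\omega(y)=\omega_1(y)\le m+d(c,y)$. This case always applies to an action $y$, since then $d(c,y)<0$.

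Otherwise $y$ is a completion with $\omega_1(y)\ge m$. Let $\omega_2$ be $\omega_1$ with the duration of $y$ raised to $u_y$. By $(*)$, the three scenarios agree on all events strictly before $m$. Since $s<m$, we have $\omega_2(c)=m$. Hence

$$
\omega_2(\tau(y))+u_y\le m+d(c,y)<m+u_y .
$$

So $\tau(y)$ occurs strictly before $m$, at the same time in all three scenarios. Therefore $\omega(y)\le\omega(\tau(y))+u_y\le m+d(c,y)$.

*(C5).* If $q$ has one outgoing edge, then $\omega$ takes it, and the next visit has the same time difference. Otherwise, redirect $\omega$ along the given edge after this visit, keeping the durations of all completions created so far. The play is unchanged up to $\mathit{out}_q$. By (D1) all actions of $q$ keep their times, and hence so do all its completions. Thus $\omega(\rho y)-\omega(\rho x)\le d_{q'}(x,y)$.

**Soundness.** Let a certificate be given. Write $t$ for the current time and $\bar x$ for the time of an event that has occurred. For the events of the current phase, define

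$$
h(y)=
\begin{cases}
\bar y&\text{if }y\text{ has occurred},\\
t&\text{if }y\text{ is an unfired action},\\
h(\tau(y))+u_y&\text{if }y\text{ is an unfired completion}.
\end{cases}
$$

Always $h(y)\le t+u_y$. We maintain the invariant

$$
h(y)-\bar x\le d(x,y)\quad\text{for all occurred }x\text{ and all }y.\tag{J}
$$

An unfired action $a$ is *ready* if $h(y)-t\le d(a,y)$ for all $y$. The controller fires ready actions at once, except that $\mathit{out}$ also waits for the other awaited events.

Time never passes while an action is ready. This needs checking only for $\mathit{out}$. If $\mathit{out}$ is ready, so is every unfired awaited action $a$, because $d(\mathit{out},y)\le d(\mathit{out},a)+d(a,y)\le d(a,y)$. Every unfired awaited completion $c$ has $h(c)\le t$, so its job is running and at its deadline.

We check that each kind of step preserves (J).

*(a) A ready action fires.* The function $h$ is unchanged, and the new inequalities are those of readiness. For $\mathit{out}$, (J) and (C1) also give the guard, so the move is legal.

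*(b) A completion $c$ fires.* Only $h(c)$ can change, and it does not increase. We need $h(y)-t\le d(c,y)$ for all $y$. This is clear if $y=c$ or $d(c,y)\ge u_y$. Otherwise (J) and (C4) give

$$
h(y)\le\overline{\tau(c)}+d(\tau(c),y)\le\overline{\tau(c)}+l_c+d(c,y)\le t+d(c,y).
$$

*(c) Time passes.* The value $h(y)$ grows only if $y$ is an unfired action or has an unfired trigger. Before (J) can fail, it must hold with equality for such a $y$ and some $x$. Let $a$ be $y$ if $y$ is an action, and $\tau(y)$ otherwise.

Then $d(x,a)\le t-\bar x$. For a completion $y$ this follows from (C3), since $d(x,y)-u_y=t-\bar x\ge0$. For every $z$ we obtain

$$
h(z)\le\bar x+d(x,a)+d(a,z)\le t+d(a,z).
$$

So $a$ is ready, and the delay ends.

*(d) A phase is entered.* Let $d$ be its matrix. Every occurred event $x$ is inherited. For inherited $y$, (J) follows from (C5). For a new action $y$,

$$
t-\bar x\le d(x,\mathit{in})\le d(x,y)+d(y,\mathit{in})\le d(x,y).
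$$

A new completion $y$ has a new trigger, so $0\le t-\bar x\le d(x,\tau(y))$. As $l_y>0$, (C3) gives $t+u_y-\bar x\le d(x,y)$. The same argument, starting from $d(\mathit{in},\mathit{in})\ge0$, establishes (J) initially.

*Progress.* Suppose a phase is never left. After its last event, no job is running and time diverges with no action ready. The set $U$ of unfired actions contains $\mathit{out}$.

By (C2), the relation $d(a,b)<0$ is transitive and irreflexive. So some $a\in U$ has $d(a,b)\ge0$ for all $b\in U$. Every unfired completion $c$ has its trigger in $U$, so (C3) gives $d(a,c)\ge u_c$. Thus $a$ meets the readiness inequalities for all unfired events. It meets the others once $t$ is large, which is a contradiction. ∎

*Remark 2.* In each location of the underlying PTG, (J) is a single zone. One zone per location thus suffices to win from the initial state. We do not claim that the whole winning region is convex.

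**Theorem 5.** *The winning valuations of a dispatch game are defined by an existential formula of linear real arithmetic that can be built in polynomial time. Exact synthesis is therefore computable, together with a memoryless controller whose guards are parametric zones on each of finitely many pieces of the winning set. Non-emptiness is NP-complete.*

*Proof.* Use a real variable for each certificate entry and a Boolean flag for the value $\infty$. The domain and (C1)–(C5) form a linear formula of polynomial size. Lemma 2 and (F1) give the winning valuations and a piecewise affine certificate. Its readiness conditions are the guards of the controller. For membership in NP, guess the flags and the disjuncts, and solve the resulting linear system.

For hardness, take a 0–1 linear feasibility problem in variables $p_i$. Use its constraints and $0\le p_i\le1$ as the domain. Build one phase in which all events are awaited. For each $i$ it has a new trigger, a completion $c_i$ with bounds $[1,1+p_i]$, and an action $x_i$ with the constraint $x_i-c_i=p_i-1$.

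If $p_i=0$, the controller fires $x_i$ together with the trigger. If $p_i=1$, it reacts to $c_i$ at once. If $0<p_i<1$, the shortest duration forces $x_i$ to occur strictly before $c_i$. By $(*)$, $x_i$ then has the same time under the longest duration, where the constraint fails. So the winning valuations are exactly the 0–1 solutions. ∎

### 4.4 Non-convex guards

**Definition 8 (guard relation).** A *guard relation* is a finite union $R\subseteq\mathbb R^m$ of *closed zones* of event times. Each such zone is a conjunction of constraints $t_j-t_i\le b$ with $b$ rational. For a set $\Gamma$ of guard relations, a *$\Gamma$-dispatch game* may also use atoms $R(x_1,\dots,x_m)$ in its guards, with $R\in\Gamma$ given explicitly and all $x_i$ awaited.

Guard relations are invariant under adding a constant to all coordinates. We first show that every non-convex one can express a basic disjunction locally.

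**Lemma 3 (corners).** *Let $R$ be a guard relation that is not a single closed zone. There are rationals $\eta,B>0$ and a conjunction $\Psi(x,y,z,t)$ of $R(t)$ and non-strict difference constraints with the following property. On the set $|x-z|,|y-z|\le\eta$, the formula $\exists t\,\Psi$ is equivalent either to $z\ge\min(x,y)$ or to $z\le\max(x,y)$. Witnesses can be chosen in $[z,z+B]^m$. In particular, $R$ is not convex.*

*Proof.* Suppose first that $R$ is closed under coordinatewise minimum and maximum. We use the classical argument that a sublattice is determined by its binary projections (cf. [3]).

Let $t$ lie in the smallest closed zone containing $R$. The supremum of a coordinate difference over $R$ is attained or infinite. So, after translation, for all $i,j$ there is $s^{ij}\in R$ with $s^{ij}_i=t_i$ and $s^{ij}_j\ge t_j$. Then $t=\min_i\max_j s^{ij}\in R$. Thus $R$ is a zone, contrary to the assumption.

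Now suppose that $u,v\in R$ and $w=\max(u,v)\notin R$. By (F1) we may take $u,v$ rational. Let $A=\{i\mid u_i\ge v_i\}$. Both $A$ and its complement are non-empty. Define

$$
Q=\{(\alpha,\beta)\mid\exists t\in R:\ t\le w,\ \ t_i\ge w_i+\alpha\ (i\in A),\ \ t_i\ge w_i+\beta\ (i\notin A)\}.
$$

For each non-empty zone $Z$ in the union $R$, the set $\{t\in Z\mid t\le w\}$ is non-empty, closed, and closed under maximum. It therefore has a greatest element $t^Z$, which is rational. Put

$$
\alpha_Z=\min_{i\in A}(t^Z_i-w_i),\qquad\beta_Z=\min_{i\notin A}(t^Z_i-w_i).
$$

Then $Q$ is the union of the quadrants $\alpha\le\alpha_Z,\ \beta\le\beta_Z$.

All corners $(\alpha_Z,\beta_Z)$ are at most $(0,0)$, and none equals $(0,0)$ because $w\notin R$. A zone containing $u$ has $\alpha_Z=0$, and a zone containing $v$ has $\beta_Z=0$. So there are at least two maximal corners.

Take consecutive maximal corners $(\alpha_1,\beta_1)$ and $(\alpha_2,\beta_2)$, with $\alpha_1<\alpha_2$ and $\beta_1>\beta_2$. For $\alpha\le\alpha_2$ and $\beta\le\beta_1$,

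$$
(\alpha,\beta)\in Q\iff\alpha\le\alpha_1\ \text{ or }\ \beta\le\beta_2 .
$$

Put $\eta=\min(\alpha_2-\alpha_1,\beta_1-\beta_2)$. For a rational constant $b$, let $\Psi$ consist of $R(t)$ and

$$
w_i+\alpha_1+x\le t_i-b\le w_i+z\quad(i\in A),
$$

$$
w_i+\beta_2+y\le t_i-b\le w_i+z\quad(i\notin A).
$$

By translation invariance, $\Psi$ is solvable iff $(\alpha_1+x-z,\ \beta_2+y-z)\in Q$. On the stated set this means $x\le z$ or $y\le z$. A witness is some $t^Z$ translated by $z+b$, so suitable $b$ and $B$ exist.

If $R$ is instead not closed under minimum, apply the construction to $-R$, negate all variables, and choose the shift $b$ afterwards. This gives $z\le\max(x,y)$. Finally, a convex $R$ would make $\exists t\,\Psi$ convex, which it is not. ∎

**Theorem 6 (dichotomy).** *Let $\Gamma$ be a set of guard relations. If all its members are convex, exact synthesis is computable for $\Gamma$-dispatch games and non-emptiness is NP-complete. Otherwise non-emptiness is undecidable, already with two phases of fixed positive duration, no completions and no branching.*

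*Proof.* By Lemma 3, a convex guard relation is a closed zone. It equals its difference-bound hull, which is computable in polynomial time, so Thm. 5 applies. Now let $R\in\Gamma$ be non-convex, and take $\eta,B,\Psi$ from Lemma 3.

**Registers.** We use an initial phase followed by a looping phase. Each lasts exactly $\eta+B$ and awaits all its events. A *register* is a new action constrained to occur at an offset $o\in[0,\eta]$ from $\mathit{in}$. Its *value* is $o/\eta$ in the first case of Lemma 3, and $1-o/\eta$ in the second. The looping phase inherits the registers of the preceding phase.

Parametric difference constraints on current and previous values are difference constraints on event times. With $m$ additional actions, $\Psi$ expresses the clause $z\ge\min(x,y)$ on current values, in both cases. Adding $z\le x$ and $z\le y$ expresses $z=\min(x,y)$.

The environment has no choices. So the controller wins iff some infinite sequence of register values in $[0,1]$ satisfies all constraints.

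**Comparing ratios.** Let $a,r,b,s$ be parameters with values in $(0,1/6]$. Take registers $x,z$, initially $0$ and $a$, and a register $y$ that always equals $a+b+s\le1/2$. In each looping phase require

$$
x=\min(x_{\rm prev}+r+s,\tfrac12),\qquad z=\min(z_{\rm prev}+s,\tfrac12),\qquad z\ge\min(x,y).
$$

The arguments of the first two minima lie in $[0,1]$ and are held in auxiliary registers. After $n$ rounds,

$$
x=\min(n(r+s),\tfrac12),\qquad z=\min(a+ns,\tfrac12).
$$

If $ns\ge b+s$, then $z\ge y$ and the clause holds. Otherwise $z=a+ns<y\le1/2$, and the clause holds iff $nr\le a$. The first $n$ with $nr>a$ is $\lfloor a/r\rfloor+1$. Hence the clause holds in every round iff

$$
b/s\le\lfloor a/r\rfloor .
$$

A second copy, with the pairs $(a,r)$ and $(b,s)$ exchanged, enforces $a/r\le\lfloor b/s\rfloor$. Together the two copies express $a/r=b/s\in\mathbb N$.

**Reduction.** It is undecidable whether a system of equations $X_i=1$, $X_i+X_j=X_k$ and $X_iX_j=X_k$ has a solution in positive integers [17]. Take parameters $e$ and $p_i$ in $(0,1/6]$, with $p_i/e$ standing for $X_i$.

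Put the equations $p_i=e$ and $p_i+p_j=p_k$ into the domain. On separate registers, enforce $p_i/e\in\mathbb N$ for every $i$, and $p_k/p_j=p_i/e\in\mathbb N$ for every product equation. A winning valuation gives a solution. Conversely, a solution gives a winning valuation for every sufficiently small rational $e>0$. ∎

The same reduction shows that the restrictions on branching are needed.

**Corollary 1.** *Even with convex guards, non-emptiness for dispatch games becomes undecidable if the controller may choose edges, or if (D1) is dropped.*

*Proof.* It suffices to implement the clauses $z\ge\min(x,y)$ of the reduction. Let register values be offsets in $[0,1]$ from the start of a round. Check the $j$-th clause in additional phases that fill the slot $[j,j+1]$ and inherit the registers and the start event.

If the controller chooses edges, let it choose between phases with guards $x\le z$ and $y\le z$.

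Without (D1), use a phase that ends at offset $x+j$ and has a new action $a$ that it does not await. Its two successors await $a$ and require $a\le z+j$ and $a\ge y+j$, respectively. Both end at $j+1$ and lead to the same next phase.

If $x\le z$, the controller waits for the branch and then meets its guard. If $y\le z<x$, it fires $a$ at $z+j$, which meets both guards. If $z<x$ and $z<y$, the first guard forces it to fire $a$ by $z+j$, before the branch is known. The environment then chooses the second successor and wins. ∎

## 5 Conclusion

For reachability and safety PTG with rational parameters, the number of zones per valuation determines whether the winning region can be written with finitely many parametric zones. A known bound on this number makes the region computable, whereas a finite zone graph does not. Counting zones per valuation gives exact synthesis for games whose cycles visit rest locations and for dispatch games. For dispatch games with closed guards, synthesis is computable precisely when every permitted guard relation equals its hull.

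Three questions remain. The procedures have not been implemented, and for Thm. 4 we have no better complexity bound than the one from general quantifier elimination. The dichotomy does not cover strict guards, and Lemma 2 assumes positive minimum durations. Finally, it would be useful to know which classes have bounded width only after restriction to a forward invariant, such as the octagonal hulls of [10].
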